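\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\nm}[1]{\|#1\|}

\title{Overparameterized Nonlinear Learning:\\
A Short Proof that Gradient Descent Takes a Short Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oymak and Soltanolkotabi proved that if the Jacobian of a nonlinear
least-squares model is well conditioned and varies moderately near the
initialization, then gradient descent (1) reaches zero loss at a geometric
rate, (2) stays close to the initialization, and (3) follows a path whose
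length is within a condition-number factor of the shortest possible. We give a
simpler proof. It rests on one inequality for linear regression: a gradient
step lowers the norm of the residual by at least the smallest singular value
times the length of the step. The inequality has a one-line proof, and the
triangle inequality transfers it to the nonlinear model. We need neither a
descent lemma for the loss nor a comparison between kernel matrices. The
argument covers both cases of the theorem and its general form with a free
parameter. It also halves the required radius, permits larger steps and
Jacobian deviations, and squares the contraction factor.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Let a differentiable map $f:\R^p\to\R^n$ send the parameters of a model to its
predictions on $n\le p$ training inputs, and let $y\in\R^n$ hold the labels.
Least-squares training minimizes
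\begin{equation}\label{loss}
\Lc(\theta)=\tfrac12\nm{f(\theta)-y}^2 .
\end{equation}
This loss is in general nonconvex and can vanish on a large set. One therefore
wants to know whether gradient descent reaches that set, and how far it travels
on the way. The main theorem of Oymak and Soltanolkotabi
\cite[Theorem 2.1]{OS} answers both questions using only the behavior of the
Jacobian on a ball around the initial point.

The theorem compares the distance travelled with the \emph{norm} of the
residual $f(\theta)-y$. Its original proof, like the later arguments of
{\L}ojasiewicz type, first establishes a decrease in the \emph{squared} norm
for the nonlinear model and then converts it by taking square roots. We work
with the norm from the start. The nonlinearity then enters through a single
additive error, and what remains is a question about linear regression.

\subsection{Insights from Linear Regression}
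Take $f(\theta)=X\theta$, where the $n$ singular values of $X$ lie in
$[\alpha,\beta]$ and $\alpha>0$. At a point with residual $r$, gradient descent
makes the step $h=-\eta X^Tr$, and the residual becomes $r+Xh$. We will see in
Lemma \ref{key} that for $0<\eta\le1/\beta^2$,
\begin{equation}\label{linear}
\nm{r+Xh}+\alpha\nm{h}\le\nm{r}.
\end{equation}
Thus each unit of distance uses up at least $\alpha$ units of residual. This
has three consequences.

\medskip
\noindent\textbf{The next step is short.} Dropping the first term gives
$\nm h\le\nm r/\alpha$.

\smallskip
\noindent\textbf{The whole path is short.} Summing over the iterations bounds
its length by the initial residual norm divided by $\alpha$.

\smallskip
\noindent\textbf{The residual decays geometrically.} Since
$\nm h\ge\eta\alpha\nm r$, the new residual has norm at most
$(1-\eta\alpha^2)\nm r$.

\medskip
For a nonlinear model we apply \eqref{linear} to the current Jacobian. The first
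consequence keeps the step inside the ball where the hypotheses hold. There the
linearization error is at most $\frac\alpha2\nm h$, so the other two survive
with $\alpha/2$ as the coefficient of $\nm h$. This is the entire argument.

\subsection{Contributions}
\begin{itemize}
\item We prove the main theorem of \cite{OS} from one lemma of linear algebra
and one induction. The proof also gives its corollary and its general form
\cite[Corollary 2.2 and Theorem 9.3]{OS}. It uses no outside result beyond
elementary calculus.
\item With no additional step, the proof weakens the hypotheses and sharpens
the conclusions. The resulting bounds are attained by a linear model at every
admissible step size.
\end{itemize}

\section{Convergence Analysis for Gradient Descent}
Write $J(\theta)\in\R^{n\times p}$ for the Jacobian of $f$. Gradient descent on
\eqref{loss}, with step size $\eta>0$ and initial point $\theta_0$, is the
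iteration
\begin{equation}\label{gd}
\theta_{\tau+1}=\theta_\tau-\eta J(\theta_\tau)^Tr_\tau,
\qquad r_\tau:=f(\theta_\tau)-y .
\end{equation}
Vectors carry the Euclidean norm and matrices the spectral norm, and
$\Bc(\theta_0,R)$ is the closed ball with center $\theta_0$ and radius $R$. The
two assumptions below, on such a ball $\Dc$, are those of \cite{OS}.

\begin{assumption}[Jacobian spectrum]\label{spec}
There are $0<\alpha\le\beta$ such that the singular values of $J(\theta)$ lie
in $[\alpha,\beta]$ for every $\theta\in\Dc$. Equivalently,
$\alpha\nm u\le\nm{J(\theta)^Tu}\le\beta\nm u$ for all $\theta\in\Dc$ and
$u\in\R^n$.
\end{assumption}

\begin{assumption}[Jacobian deviations]\label{dev}
One of the following holds.
\begin{itemize}
\item[(a)] $\nm{J(\theta)-J(\theta')}\le\delta$ for all $\theta,\theta'\in\Dc$.
\item[(b)] $\nm{J(\theta)-J(\theta')}\le L\nm{\theta-\theta'}$ for all
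$\theta,\theta'\in\Dc$.
\end{itemize}
\end{assumption}

\begin{theorem}[Oymak and Soltanolkotabi {\cite[Theorem 2.1]{OS}}]\label{main}
Let Assumption \ref{spec} hold on $\Dc=\Bc(\theta_0,4\nm{r_0}/\alpha)$, and let
$0<\eta\le1/(2\beta^2)$. Suppose that on $\Dc$ either
\begin{itemize}
\item Assumption \ref{dev}(a) holds with $\delta=\alpha^2/(2\beta)$, or
\item Assumption \ref{dev}(b) holds and
$\eta L\nm{r_0}\le\alpha^2/(2\beta^2)$.
\end{itemize}
Then the iterates \eqref{gd} satisfy, for every $\tau\ge0$,
\begin{align}
\nm{r_\tau}^2&\le\Big(1-\frac{\eta\alpha^2}{2}\Big)^{\tau}\nm{r_0}^2,
\label{rate}\\
\frac\alpha4\nm{\theta_\tau-\theta_0}+\nm{r_\tau}&\le\nm{r_0},
\label{close}\\
\sum_{t=0}^\infty\nm{\theta_{t+1}-\theta_t}&\le\frac{4\nm{r_0}}{\alpha}.
\label{path}
\end{align}
\end{theorem}

\begin{corollary}[{\cite[Corollary 2.2]{OS}}]\label{cor}
Under the same hypotheses, let $\theta^*$ be a global minimizer of $\Lc$
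nearest to $\theta_0$. Then for every $\tau\ge0$,
\[
\nm{\theta_\tau-\theta_0}\le\sum_{t=0}^\infty\nm{\theta_{t+1}-\theta_t}
\le\frac{4\beta}{\alpha}\nm{\theta^*-\theta_0}.
\]
\end{corollary}

We obtain both statements from Theorem \ref{general}, which has a free
parameter $\lambda\in(0,1]$. At $\lambda=1/2$ it compares with Theorem
\ref{main} as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & Theorem \ref{main} & Theorem \ref{general}, $\lambda=1/2$\\
\midrule
Radius of $\Dc$ and bound on path length
 & $4\nm{r_0}/\alpha$ & $2\nm{r_0}/\alpha$\\
Largest $\eta$ & $1/(2\beta^2)$ & $1/\beta^2$\\
Largest $\delta$ in case (a) & $\alpha^2/(2\beta)$ & $\alpha/2$\\
Largest $\eta L\nm{r_0}$ in case (b) & $\alpha^2/(2\beta^2)$ & $\alpha/\beta$\\
Contraction factor of the loss
 & $1-\eta\alpha^2/2$ & $(1-\eta\alpha^2/2)^2$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{The role of the condition number:} The deviation allowed in
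case (a) no longer depends on $\beta$. The reason is that the progress made by
a step and its linearization error are both measured per unit of step length.
We only have to compare $\delta$ with $\alpha$.

\smallskip
\noindent\textbf{Equality for linear models:} If $f(\theta)=X\theta$, we may
take $\lambda=1$. When $XX^Tr_0=\alpha^2r_0$, we have
$r_\tau=(1-\eta\alpha^2)^\tau r_0$ and
$\nm{\theta_{\tau+1}-\theta_\tau}=\eta\alpha\nm{r_\tau}$. Both conclusions of
Theorem \ref{general} are then equalities for every $\eta\le1/\beta^2$.

\section{Prior Art}

\noindent\textbf{The original proof:} The closest work is
\cite[Section 9.2]{OS}. It writes $r_{\tau+1}=(I-\eta C_\tau)r_\tau$, where the
generally nonsymmetric matrix $C_\tau$ is the product of a Jacobian averaged
along the step and $J(\theta_\tau)^T$. One lemma keeps the next iterate in
$\Dc$. A second bounds $C_\tau$ below, as a quadratic form, by a multiple of
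$J(\theta_\tau)J(\theta_\tau)^T$. A third expands $\nm{r_{\tau+1}}^2$,
completes a square, checks a sign, takes a square root, and shows that a
potential decreases. We borrow two ideas from that proof: the potential itself,
which is the residual norm plus a multiple of the path length, and the use of
the remaining residual to confine the next step. Lemma \ref{key} and the
triangle inequality replace the matrix $C_\tau$, its lower bound, and the whole
calculation with $\nm{r_{\tau+1}}^2$.

\smallskip
\noindent\textbf{Polyak--{\L}ojasiewicz arguments:} Assumption \ref{spec}
implies $\nm{\nabla\Lc}^2\ge2\alpha^2\Lc$. Together with a descent inequality
$\Lc(\theta_{\tau+1})\le\Lc(\theta_\tau)-c\eta\nm{\nabla\Lc(\theta_\tau)}^2$,
this gives a geometric rate \cite{Polyak,KNS}. Concavity of the square root
then bounds the length, in the manner of {\L}ojasiewicz \cite{Loj,ABS,GBR}.
Convergence theorems localized to a ball appear in \cite[Section 5]{OS} and
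\cite{LZB,Chatterjee}. This is the simplest earlier route we know to bounds of
the right order. Its smooth versions do not contain Theorem \ref{main}, because
$\nabla\Lc$ need not be Lipschitz in case (a). To reach the full theorem this
way one must confine the next iterate, derive the descent inequality from
Assumptions \ref{spec} and \ref{dev}, and convert it to an inequality for
$\sqrt{\Lc}$. In our proof the single inequality \eqref{linear} supplies both
confinement and descent, and there is nothing to convert.

\smallskip
\noindent\textbf{Summing a geometric series:} Another short argument proves the
rate first and then sums bounds on the individual steps; see \cite{Du} and
\cite[Section 2.1]{GBR}. In the present setting, summing
$\nm{\theta_{\tau+1}-\theta_\tau}\le\eta\beta\nm{r_\tau}$ gives a length of
order $\beta\nm{r_0}/\alpha^2$, the order also found in \cite[Lemma 2]{Song}.
This loses a factor $\beta/\alpha$ in both the required radius and the
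conclusion, so it does not prove Theorem \ref{main}.

\smallskip
\noindent\textbf{Underdetermined equations:} Subtracting a linearization error
from the smallest singular value goes back to Graves \cite{Graves}. Nesterov
\cite{Nesterov} and Polyak and Tremba \cite{PT} analyze Newton-type methods
through the unsquared residual and the triangle inequality. Bounding each step
by the drop in a nonnegative function is Caristi's condition \cite{Caristi}.
Our induction follows this pattern. For a minimum-norm Newton step,
\eqref{linear} is immediate, since $r+Xh=0$ and $\nm h\le\nm r/\alpha$. What we
add is the observation that a plain gradient step satisfies the same inequality
with the same constant. We have not seen it used to prove Theorem \ref{main},
though an inequality this elementary may well have been recorded elsewhere.

\section{Discussion and future directions}
The length bound uses only two facts about a step: it satisfies \eqref{linear},
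and its linearization error is at most a fixed fraction of $\alpha\nm h$. It
would be interesting to know which other first-order methods have these
properties. A single-sample stochastic step can increase the residual even for
a linear model, so it need not satisfy \eqref{linear}. The separate results of
\cite{OS} on stochastic gradient descent and on general losses are not treated
here.

\section{Proofs}

\subsection{Notations and definitions}
Put $J_\tau=J(\theta_\tau)$ and
$h_\tau=\theta_{\tau+1}-\theta_\tau=-\eta J_\tau^Tr_\tau$. Whenever
$\theta_\tau\in\Dc$, Assumption \ref{spec} gives
\begin{equation}\label{step}
\eta\alpha\nm{r_\tau}\le\nm{h_\tau}\le\eta\beta\nm{r_\tau}.
\end{equation}

\subsection{Gradient descent convergence proof (Theorem \ref{general})}

\begin{theorem}\label{general}
Let $0<\lambda\le1$, let Assumption \ref{spec} hold on
$\Dc=\Bc\big(\theta_0,\nm{r_0}/(\lambda\alpha)\big)$, and let
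$0<\eta\le1/\beta^2$. Suppose that on $\Dc$ either
\begin{itemize}
\item Assumption \ref{dev}(a) holds with $\delta\le(1-\lambda)\alpha$, or
\item Assumption \ref{dev}(b) holds and
$\eta L\nm{r_0}\le2(1-\lambda)\alpha/\beta$.
\end{itemize}
Then for every $\tau\ge0$,
\begin{align}
\nm{r_\tau}+\lambda\alpha\sum_{t<\tau}\nm{h_t}&\le\nm{r_0},\label{budget}\\
\nm{r_\tau}&\le(1-\lambda\eta\alpha^2)^\tau\nm{r_0}.\label{decay}
\end{align}
\end{theorem}

We first prove the linear inequality \eqref{linear}.

\begin{lemma}\label{key}
Let $X\in\R^{n\times p}$ satisfy $\alpha\nm u\le\nm{X^Tu}\le\beta\nm u$ for all
$u\in\R^n$, and let $0<\eta\le1/\beta^2$. Then for every $r\in\R^n$, the vector
$h=-\eta X^Tr$ satisfies $\nm{r+Xh}+\alpha\nm h\le\nm r$.
\end{lemma}

\begin{proof}
By homogeneity assume $\nm r=1$. The symmetric matrix $M=I-\eta XX^T$ is
positive semidefinite, and $r+Xh=Mr$. For any unit vector $u$,
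\[
u^TMr\;\le\;\frac{u^TMu+r^TMr}{2}
\;=\;1-\eta\,\frac{\nm{X^Tu}^2+\nm{X^Tr}^2}{2}
\;\le\;1-\eta\alpha\nm{X^Tr}\;=\;1-\alpha\nm h .
\]
The first inequality is $(u-r)^TM(u-r)\ge0$. The second uses $a^2+b^2\ge2ab$
and $\nm{X^Tu}\ge\alpha$. Now maximize over $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Inequality \eqref{budget} is trivial for $\tau=0$. Suppose it holds for some
$\tau$. Then $\nm{r_\tau}\le\nm{r_0}$ and $\theta_\tau\in\Dc$, so Lemma
\ref{key} applies with $X=J_\tau$. In particular
$\lambda\alpha\nm{h_\tau}\le\nm{r_\tau}$. Substituting this in \eqref{budget}
gives $\lambda\alpha\sum_{t\le\tau}\nm{h_t}\le\nm{r_0}$, so the segment from
$\theta_\tau$ to $\theta_{\tau+1}$ lies in $\Dc$.

It follows that the linearization error\footnote{The Jacobian is bounded on the
segment, so $f$ is Lipschitz there and the fundamental theorem of calculus
applies.}
\[
e_\tau:=r_{\tau+1}-r_\tau-J_\tau h_\tau
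=\int_0^1\big(J(\theta_\tau+sh_\tau)-J_\tau\big)h_\tau\,ds
\]
has norm at most $(1-\lambda)\alpha\nm{h_\tau}$. In case (a) this is immediate.
In case (b) we have $\nm{e_\tau}\le\frac L2\nm{h_\tau}^2$, and \eqref{step}
gives $L\nm{h_\tau}\le L\eta\beta\nm{r_0}\le2(1-\lambda)\alpha$.

The triangle inequality and Lemma \ref{key} now yield
\begin{equation}\label{onestep}
\nm{r_{\tau+1}}\le\nm{r_\tau+J_\tau h_\tau}+\nm{e_\tau}
\le\nm{r_\tau}-\lambda\alpha\nm{h_\tau}.
\end{equation}
This proves \eqref{budget} for $\tau+1$ and closes the induction. Inserting
$\nm{h_\tau}\ge\eta\alpha\nm{r_\tau}$ in \eqref{onestep} and iterating gives
\eqref{decay}.
\end{proof}

\subsection{Recovering the original statements (Theorem \ref{main} and
Corollary \ref{cor})}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Theorem \ref{general} with $\lambda=1/2$. Its ball is contained in that
of Theorem \ref{main}, and its other hypotheses hold because
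$\alpha^2/(2\beta)\le\alpha/2$ and $\alpha^2/(2\beta^2)\le\alpha/\beta$. Since
$0\le1-\eta\alpha^2/2\le1$, the square of \eqref{decay} implies \eqref{rate}.
Inequality \eqref{budget} implies \eqref{close} by the triangle inequality, and
\eqref{path} on letting $\tau\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We argue under the hypotheses of Theorem \ref{general}. By \eqref{budget} the
iterates converge to a point of $\Dc$, and by \eqref{decay} the loss vanishes
there. Hence a nearest global minimizer $\theta^*$ lies in $\Dc$ and satisfies
$f(\theta^*)=y$. As $f$ is $\beta$-Lipschitz on $\Dc$,
\begin{equation}\label{ratio}
\nm{\theta_\tau-\theta_0}\le\sum_{t=0}^\infty\nm{h_t}
\le\frac{\nm{f(\theta_0)-f(\theta^*)}}{\lambda\alpha}
\le\frac{\beta}{\lambda\alpha}\nm{\theta^*-\theta_0}.
\end{equation}
With $\lambda=1/2$ this is the corollary, with $2$ in place of $4$.
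\end{proof}

\noindent\textbf{The general form:} Theorem 9.3 of \cite{OS} takes
$0<\lambda\le1$, $\eta\le\lambda/\beta^2$ and the ball of radius
$\nm{r_0}/\zeta$, where $\zeta=(\lambda-\eta\beta^2/2)\alpha$. Besides
Assumption \ref{spec}, it requires $\delta=(1-\lambda)\alpha^2/\beta$ in case
(a), or $\eta L\nm{r_0}\le2(1-\lambda)\alpha^2/\beta^2$ in case (b). It
concludes that $\nm{r_\tau}^2\le(1-\lambda\eta\alpha^2)^\tau\nm{r_0}^2$, and
that \eqref{close}, \eqref{path} and Corollary \ref{cor} hold with $\zeta$ in
place of $\alpha/4$. Since $0<\zeta\le\lambda\alpha$ and $\alpha\le\beta$,
these hypotheses imply those of Theorem \ref{general} with the same $\lambda$,
and these conclusions follow from \eqref{budget}, \eqref{decay} and
\eqref{ratio}.

\end{document}
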